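# Spectral alignment of sparse correlated Erdős–Rényi graphs wherever tree correlation is detectable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Erdős–Rényi graphs on $n$ vertices, with constant average degree $\lambda$ and constant correlation $s$, can be partially aligned by message passing whenever a one-sided test of correlation exists for the associated Galton–Watson trees. At large $\lambda$ this region, the easy phase, extends down to $s=\sqrt\alpha\approx0.58$, where $\alpha$ is Otter's constant. We prove that at every point of the easy phase the alignment can be read from the leading eigenvector of one sparse matrix. It is a weighted non-backtracking operator on pairs of oriented edges, whose entries depend on neighborhoods of a radius fixed by $(\lambda,s)$ and independent of $n$. The eigenvector is computed in $O(n^2\log n)$ operations. Its overlap is asymptotically at least the relative size of the 2-core of the intersection graph. For $s^2>(\sqrt5-1)/2$ and $\lambda$ large enough, entries that depend only on vertex degrees suffice. These results follow from a sufficient condition of Kesten–Stigum type for an isolated informative eigenvalue, valid for every bounded, symmetric and centered weight.

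## I. Introduction

Aligning two graphs means finding a correspondence between their vertices from their edges alone. Several classical methods for this task, developed for protein networks and computer vision, are spectral. They build a matrix indexed by candidate pairs of vertices and round its leading eigenvector [1–3].

The usual benchmark is the correlated Erdős–Rényi ensemble, with average degree $\lambda$ and correlation $s$. When $\lambda$ stays constant, the goal is partial recovery, that is, a positive fraction of correct matches. Its information-theoretic threshold is $\lambda s=1$ [4, 5]. Likelihood-ratio message passing [6, 7] leads to a polynomial-time algorithm whenever a one-sided test distinguishes correlated from independent Galton–Watson trees [6]. We call this region the easy phase. Its boundary tends to Otter's threshold $\sqrt\alpha$ as $\lambda\to\infty$ [8], a threshold also reached by subgraph counts [9] and, at diverging degree, by near-quadratic tree tests [10]. No local algorithm achieves one-sided recovery outside the easy phase [11], and it is conjectured that no efficient algorithm achieves partial recovery there [6].

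The guarantees for spectral methods are much weaker. Matching the leading eigenvectors of two Gaussian matrices tolerates noise of order $n^{-7/6}$ [12]. The theorems on GRAMPA [13] require a diverging degree and a noise $1-s$ that vanishes with $n$. We know of no earlier guarantee for a spectral method when $\lambda$ and $s<1$ are both constant. Community detection offers a contrast, since there the non-backtracking matrix succeeds down to the Kesten–Stigum threshold [14, 15].

Our starting point is the work of Muratori and Semerjian [16]. They replace the likelihood-ratio recursion by a polynomial of degree $m\ge2$ in the messages, and conjecture modified Otter thresholds for the resulting algorithms. They ask whether other polynomial recursions could do better, and what a well-chosen spectral algorithm could achieve. We take up these two questions together. We use a recursion of degree one, which is a matrix, and let its coefficients depend on the subtrees that hang off the path followed by a message. Our results, for fixed and known $(\lambda,s)$, are the following.

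- If an explicit signal $\mu$ exceeds an explicit noise level $\theta$, the matrix has a single eigenvalue near $\mu$, all others have modulus at most $\theta+o(1)$, and the leading eigenvector achieves partial recovery (Theorem 1).
- At every point of the easy phase, some weight of finite depth satisfies $\mu>\theta$ (Theorem 2).
- For $s>\sqrt\alpha$ and $\lambda$ large enough, such a weight can be written with the orthogonal polynomials of [8]. For $s>0.787$ and $\lambda$ large enough, it can be taken to depend on the degrees only (Theorem 3).

Existing results on weighted non-backtracking spectra [17] concern one graph with independent weights, and do not apply here. Our matrix has dimension of order $n^2$ but only $O(n)$ edges as its source of randomness, and its weights are functions of the graphs. We therefore do not subtract an approximate leading eigenspace. Instead we estimate all the $2\times2$ minors of a high power of the matrix, in which the signal cancels by an exchange of paths. The restriction to tangle-free walks is borrowed from [15, 18], the exchange is in the spirit of Lindström, Gessel and Viennot [19], and we use an iterated Hölder inequality in the manner of Finner [20].

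Section II defines the model and the algorithm, and Section III presents the results. Section IV derives Theorem 1 from three moment estimates, and Section V discusses what remains open. The moment estimates are proved in Appendix A.

## II. Non-backtracking matrices for the graph alignment problem

### A. Basic definitions

Fix $\lambda>0$ and $s\in(0,1]$. Independently for each pair of vertices of $[n]$, we place an edge in both $G$ and $H$ with probability $\lambda s/n$, in $G$ only with probability $\lambda(1-s)/n$, and in $H$ only with the same probability. We view these three cases as colors on the union graph $U$, which has mean degree $\Lambda=\lambda(2-s)$. Edges of the first color are called *common*, and they form the intersection graph.

The observer receives $G$ and the graph $G'$ obtained by relabeling $H$ through a uniform permutation $\pi_\star$. The overlap of an estimator $\widehat\pi:[n]\to[n]$ is the fraction of vertices $i$ with $\widehat\pi(i)=\pi_\star(i)$. For random quantities, $o(1)$ denotes convergence to zero in probability as $n\to\infty$.

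The local limit of $U$ is the colored Galton–Watson tree $\tau$. Each of its vertices has independent Poisson numbers of children of the three colors, with means $\lambda s$, $\lambda(1-s)$ and $\lambda(1-s)$. Let $\chi_r$ be the set of unlabeled rooted trees of depth at most $r$, where $r\geq1$. Let $T(\tau),T'(\tau)\in\chi_r$ be the components of the root in the $G$-edges and in the $H$-edges, cut at depth $r$.

We write $\mathbb P_1$ for the joint law of these two trees, and $\mathbb P_0$ for their common marginal, the Poisson($\lambda$) Galton–Watson law. Averages under $\mathbb P_1$ and $\mathbb P_0\otimes\mathbb P_0$ are denoted $\mathbb E_1$ and $\mathbb E_0$. The likelihood ratio between these two laws is $L^{(r)}$.

For $\lambda s>1$, let $\zeta$ be the positive solution of $1-\zeta=e^{-\lambda s\zeta}$, and set

$$c_2=1-(1+\lambda s\zeta)e^{-\lambda s\zeta}. \tag{1}$$

This is the probability that the root of $\tau$ has at least two infinite branches of common edges. It is also the limiting relative size of the 2-core of the intersection graph [21].

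### B. The testing problem on trees

The *easy phase* is the set of $(\lambda,s)$ with $\lambda s>1$ for which there are sets $A_r\subset\chi_r^2$ with $(\mathbb P_0\otimes\mathbb P_0)[A_r]\to0$ and $\liminf_r\mathbb P_1[A_r]>0$. We use three published facts.

**(F1)** [6, Theorem 1]. In the easy phase, $L^{(r)}\to\infty$ with probability at least $\zeta$ under the correlated law.

**(F2)** [8, Theorems 2 and 3]. The easy phase is contained in $\{s>\sqrt\alpha\}$. For each $s>\sqrt\alpha$ it contains $(\lambda,s)$ for all large $\lambda$. Here $\alpha\approx0.33832$ is the radius of convergence of the generating function of unlabeled rooted trees [22].

**(F3)** [8, Theorem 4]. There are functions $g_\beta$ on $\chi_r$, indexed by $\beta\in\chi_r$ and orthonormal under $\mathbb P_0$, with $g_\bullet=1$ for the one-vertex tree, such that

$$L^{(r)}(T,T')=\sum_{\beta\in\chi_r}s^{|\beta|-1}g_\beta(T)g_\beta(T'). \tag{2}$$

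For each $\beta$, the fourth moment of $g_\beta$ has a finite limit as $\lambda\to\infty$.

We put $\psi_r(x)=\sum_{\beta\in\chi_r}x^{|\beta|-1}$. Then $\mathbb E_0[(L^{(r)})^2]=\psi_r(s^2)$, and this diverges with $r$ when $s>\sqrt\alpha$.

### C. The spectral algorithm

Let $(a,b,c)$ be a non-backtracking walk in $G$. Its *side tree* $T^G_{abc}\in\chi_r$ is the tree of non-backtracking walks of length at most $r$ that start at $b$ and whose first step avoids $a$ and $c$. For $r=1$ it amounts to the integer $d_b-2$, where $d_b$ is the degree of $b$.

A *weight* is a bounded symmetric function $w:\chi_r^2\to\mathbb R$ that is centered:

$$\sum_T\mathbb P_0[T]\,w(T,T')=0\qquad\text{for every }T'. \tag{3}$$

Our matrices are indexed by pairs $x=(e,e')$, with $e$ an oriented edge of $G$ and $e'$ an oriented edge of $G'$. For $x=((a,b),(a',b'))$ and $y=((b,c),(b',c'))$ with $c\ne a$ and $c'\neq a'$, set

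$$B_{xy}=1,\qquad (B_w)_{xy}=w\big(T^G_{abc},T^{G'}_{a'b'c'}\big).$$

All other entries are zero. For an odd integer $k=2h+1$ we define

$$M=B^hB_wB^h. \tag{4}$$

The main case is $k=1$, where $M=B_w$. Larger periods $k$ will be needed only for $\lambda<2.72$.

Order the eigenvalues of $M$ as $|\mu_1|\ge|\mu_2|\ge\cdots$, and let $u$ be a unit right eigenvector for $\mu_1$. Write $\bar x$ for the pair $x$ with both edges reversed. The scores and the estimator are

$$S_{i,i'}=\sum_{x=((i,j),(i',j'))}|u_x\,u_{\bar x}|,\qquad \widehat\pi(i)=\arg\max_{i'}S_{i,i'}, \tag{5}$$

where the sum runs over the neighbors $j$ of $i$ and $j'$ of $i'$. Since $M_{yx}=M_{\bar x\bar y}$, the vector $(u_{\bar x})_x$ is a left eigenvector. The products in (5) are thus proportional to the diagonal of the leading spectral projector.

For $r=k=1$, multiplication by $M$ is the message update

$$u_{ii'\to jj'}\ \leftarrow\ w(d_i-2,d_{i'}-2)\sum_{c\in\partial i\setminus j,\ c'\in\partial i'\setminus j'}u_{cc'\to ii'}. \tag{6}$$

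This is a degree-one member of the family of recursions proposed in [16, Sec. III E].

## III. Analytical results

### A. The outlier and its eigenvector

Let $\|w\|_{a,b}$ be the norm obtained by taking first the $L^a(\mathbb P_0)$ norm in $T$, and then the $L^b(\mathbb P_0)$ norm in $T'$. Define

$$\mu=(\lambda s)^k\,\mathbb E_1[w],\qquad 
\theta=\max\Big\{\lambda^k\|w\|_{2,2},\ \lambda^{k/2}\|w\|_{2,\infty},\ (\lambda s)^{k/2}\,\mathbb E_1[w^2]^{1/2},\ \|w\|_\infty\Big\}. \tag{7}$$

These quantities have a simple interpretation. In one period a correct pair has $(\lambda s)^k$ correct continuations, of mean weight $\mathbb E_1[w]$, which gives $\mu$. An arbitrary pair has $\lambda^{2k}$ continuations with centered weights, which gives the first term of $\theta$. The other terms account for one walk turning around a short cycle, for fluctuations along correct pairs, and for two walks turning around cycles. The third term shows that $\mu>\theta$ forces $\lambda s>1$.

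**Theorem 1.** *Fix $\lambda$, $s$, $r$, an odd $k$ and a weight $w$ such that $\mu>\theta$. As $n\to\infty$:*

*(i) With high probability $\mu_1$ is real and algebraically simple. Moreover $\mu_1=\mu+o(1)$ and $|\mu_2|\le\theta+o(1)$.*

*(ii) The wrong pairs have vanishing total score: $\sum_i\sum_{i'\ne\pi_\star(i)}S_{i,i'}=o(1)$.*

*(iii) The empirical distribution of the $nS_{i,\pi_\star(i)}$ converges weakly, in probability, to the law of a variable $Z\geq 0$ with $c:=\mathbb P[Z>0]>0$. If $w$ never vanishes, then $c=c_2$.*

For fixed $\delta>0$, the pairs with $S_{i,i'}>\delta/n$ therefore include only $o(n)$ wrong ones, and at least $n\mathbb P[Z>\delta]-o(n)$ correct ones. Letting $\delta\to0$ shows that **the overlap of $\widehat\pi$ is at least $c-o(1)$**.

The proof also shows that $O(\log n)$ power iterations from a Gaussian vector compute $u$ up to an error $o(1)$, which is enough for (ii) and (iii). With high probability $B$ and $B_w$ have $O(n^2)$ non-zero entries. The total cost is thus $O(n^2\log n)$ arithmetic operations and $O(n^2)$ evaluations of $w$.

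One can always arrange that $w$ never vanishes. The function $\phi(T)=\mathbb 1(T=\bullet)-e^{-\lambda}$ is centered and has no zero. For small $\delta$ outside a countable set, the weight $w+\delta\,\phi\otimes\phi$ has no zero and still satisfies $\mu>\theta$.

### B. Phase diagram

**Theorem 2.** *Let $(\lambda,s)$ be in the easy phase, and let $k$ be any odd integer with $(\lambda s)^k\zeta>1$. There are a depth $r$ and a weight $w$, independent of $n$, such that $\mu>\theta$, and such that $w$ takes finitely many values, none of them zero. The estimator (5) then has overlap at least $c_2-o(1)$.*

The choice $k=1$ is allowed when $\lambda s>e/(e-1)$. By (F2), this covers all points of the easy phase with $\lambda\ge2.72$.

*Proof.* Let $\varepsilon>0$ and $A=\{L^{(r)}>\varepsilon^{-2}\}$. This set is symmetric, and its probability under $\mathbb P_0\otimes\mathbb P_0$ is at most $\varepsilon^2$. By (F1) we can choose $r$ such that $\mathbb P_1[A]\ge\zeta-\varepsilon$.

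Put $a(T)=\mathbb P_0[\{T':(T,T')\in A\}]$. Markov's inequality gives $\mathbb P_0[a>\varepsilon]\le\varepsilon$. Remove from $A$ the pairs with $a(T)>\varepsilon$ or $a(T')>\varepsilon$, and then pass to a large finite symmetric subset. Both marginals of $\mathbb P_1$ are $\mathbb P_0$, so the new set satisfies $p:=\mathbb P_1[A]\ge\zeta-4\varepsilon$. Its function $a$ is at most $\varepsilon$ everywhere.

With $\bar a$ the mean of $a$, define

$$w(T,T')=\mathbb 1_A(T,T')-a(T)-a(T')+\bar a.$$

This is a weight, and $|w-\mathbb 1_A|\le2\varepsilon$. Hence

$$\mu\ge(\lambda s)^k(p-2\varepsilon),\qquad \theta\le\max\big\{\lambda^k(\sqrt\varepsilon+2\varepsilon),\ (\lambda s)^{k/2}(\sqrt p+2\varepsilon),\ 1+2\varepsilon\big\}.$$

As $\varepsilon\to0$, the number $y=(\lambda s)^kp$ stays bounded away from $1$ from above. Since $\mu\ge y-O(\varepsilon)$ and $\theta\le\sqrt y+O(\sqrt\varepsilon)$, we have $\mu>\theta$ for small $\varepsilon$. Adding a small multiple of $\phi\otimes\phi$ removes the zeros of $w$. ∎

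### C. Explicit weights at large degree

The depth in Theorem 2 is not explicit. At large degree, the decomposition (2) tells us which depth is enough.

**Theorem 3.** *Fix $s\in(0,1)$ and $r\ge1$ such that*

$$s^2\big(\psi_r(s^2)-1\big)>1. \tag{8}$$

*For all large enough $\lambda$ there is a weight of depth $r$ with $\mu>\theta$ for $k=1$, given by (9) below. Condition (8) holds for some $r$ whenever $s>\sqrt\alpha$. For $r=1$ it reads $s^2>(\sqrt5-1)/2$.*

*Proof.* Choose a finite set $\mathcal B\subset\chi_r\setminus\{\bullet\}$ such that $\Psi=\sum_{\beta\in\mathcal B}s^{2(|\beta|-1)}$ satisfies $s^2\Psi>1$. Let $\widetilde g_\beta$ be obtained by clipping $g_\beta$ to $[-\log\lambda,\log\lambda]$ and subtracting the mean. Set

$$w(T,T')=\sum_{\beta\in\mathcal B}s^{|\beta|-1}\,\widetilde g_\beta(T)\,\widetilde g_\beta(T'). \tag{9}$$

The fourth moments in (F3) are bounded, so $\widetilde g_\beta-g_\beta\to0$ in $L^2(\mathbb P_0)$ as $\lambda\to\infty$. By (2), $\mathbb E_1[g_\beta(T)g_\beta(T')]=s^{|\beta|-1}$. Orthonormality and the Cauchy–Schwarz inequality then give $\mathbb E_1[w]\to\Psi$ and $\|w\|_{2,2}\to\sqrt\Psi$.

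Since $\|w\|_\infty=O(\log^2\lambda)$, the last three terms of $\theta$ are $o(\lambda)$. Thus $\mu/\theta\to s\sqrt\Psi>1$. The remaining claims follow from the divergence of $\psi_r(s^2)$ and from $\psi_1(x)=1/(1-x)$. ∎

For $r=1$ the $g_\beta$ are the Charlier polynomials of the degree, and the algorithm is the linear recursion (6).

Condition (8) is the best that the criterion $\mu>\theta$ can give at depth $r$. Indeed, any weight satisfies
$$\mathbb E_1[w]=\mathbb E_0[(L^{(r)}-1)w]\le(\psi_r(s^2)-1)^{1/2}\|w\|_{2,2}.$$

With the weight (9), $M$ is a sum of Kronecker products of one matrix built on $G$ and one built on $G'$. Its outlier is analogous to the leading eigenvalue of a random quantum expander [23].

## IV. The spectrum and the leading eigenvector

We now prove Theorem 1. Relabeling the vertices, we may assume that $G'=H$ and that $\pi_\star$ is the identity. We rescale $w$ so that $\|w\|_\infty=1$. Then $1\le\theta<\mu$ and $\lambda\ge\lambda s>1$.

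### A. Moment estimates

A *walk of order $a$* is a non-backtracking walk $\gamma=(\gamma_0,\dots,\gamma_{ka+1})$ in the complete graph on $[n]$. The $a$ times $t\in[1,ka]$ with $t\equiv h+1 \pmod k$ are called *weighted*. A *double walk* $\omega=(\gamma,\gamma')$ is a pair of walks of the same order, and its value is

$$X(\omega)=\mathbb 1(\gamma\subset G,\ \gamma'\subset H)\prod_{t\text{ weighted}}w\big(T^G_{\gamma_{t-1}\gamma_t\gamma_{t+1}},\,T^H_{\gamma'_{t-1}\gamma'_t\gamma'_{t+1}}\big).$$

The entry $(M^a)_{xy}$ is the sum of $X(\omega)$ over the double walks of order $a$ whose first pair of edges is $x$ and whose last pair is $y$.

Let $\ell=\lceil\sqrt{\log n}\rceil$. A walk is *tangle-free* if any $\ell$ or fewer consecutive edges span at most one cycle. Let $M^{(a)}$ be the same sum, restricted to pairs of tangle-free walks. The expected number of minimal connected subgraphs of $U$ with two cycles and at most $\ell$ edges is $O(\ell^3\Lambda^\ell/n)=o(1)$. So with high probability $M^{(a)}=M^a$ for every $a$.

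Let $D$ be the set of pairs $(e,e)$ with $e$ an oriented common edge, and set

$$z_a=\mu^{-a}M^{(a)}\mathbb 1_D .$$

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

**Proposition 4.** *Fix $A>0$. Uniformly in $1\le a,b\le A\log n$:*

*(a) $\mathbb E\|M^{(a)}\|_F^2\le n^{2+o(1)}\mu^{2a}$.*

*(b) $\mathbb E\sum_{i<j}\sigma_i(M^{(a)})^2\sigma_j(M^{(a)})^2\le n^{4+o(1)}(\mu\theta)^{2a}$.*

*(c) $\mathbb E\langle z_a,z_b\rangle=n\,\Theta(a,b)+O(n^{o(1)})$. The numbers $\Theta(a,b)$ do not depend on $n$, and tend to a finite limit $\Theta$ as $\min(a,b)\to\infty$.*

The powers of $n$ in (a) and (b) do not depend on $A$, and this is what makes the estimates useful. Part (c) provides a sequence $\varepsilon_t\to0$ such that

$$\mathbb E\|z_a-z_b\|^2\le n\,(\varepsilon_t+o(1))\qquad\text{for } t\le a,b\le A\log n. \tag{10}$$

### B. The limit on trees

We use the standard local convergence of $U$. Consider a function of a fixed-radius neighborhood that grows at most polynomially with the size of that neighborhood. Its average over the vertices of $U$ converges in $L^1$ to its expectation on $\tau$.

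In a tree, a double walk that starts and ends in $D$ has $\gamma=\gamma'$. So for fixed $t$, and for a common edge $e=(i,j)$ with a tree-like neighborhood, $(z_t)_{(e,e)}$ is a function $W_t$ of the colored tree seen from $j$ away from $i$. Explicitly, $W_t(\tau)$ is $\mu^{-t}$ times the sum, over the descending paths of $kt$ common edges from the root, of the product of their $t$ weights.

By the Mecke formula for Poisson processes, the pairs of side trees along such a path are independent with law $\mathbb P_1$. Hence $\mathbb E[W_t]=1$. Restricting (10) to $D$ and letting $n\to\infty$ gives $\lambda s\,\mathbb E[(W_a-W_b)^2]\le\varepsilon_t$ for $a,b\geq t$. Therefore $W_t$ converges in $L^2$ to a variable $W=W(\tau)$ with $\mathbb E[W]=1$.

**Lemma 5.** *If $w$ never vanishes, then almost surely $W\ne0$ if and only if the root of $\tau$ has an infinite common cluster.*

*Proof.* Clearly $W=0$ if the cluster is finite. Let $\mathcal F_t$ be the $\sigma$-algebra of the first $kt+r$ generations. We have
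$$W(\tau)=\sum_v c_v\,W(\tau_v),$$
where $v$ runs over the vertices of the cluster at depth $kt$ and $\tau_v$ is the subtree of $v$. The coefficients $c_v$ are non-zero and $\mathcal F_t$-measurable. Given $\mathcal F_t$, the $\tau_v$ are independent copies of $\tau$, each conditioned on its first $r$ generations.

Since $\mathbb E[W]=1$, there is a value $\tau^*$ of the first $r$ generations with $\mathbb P[W\ne0\mid\tau^*]>0$. We also have $\mathbb P[W=0\mid\tau^*]>0$, because the tree may stop at depth $r$. So all atoms of this conditional law have mass at most $1-\delta$, for some $\delta>0$. It follows that $\mathbb P[W=0\mid\mathcal F_t]\le1-\delta$ as soon as one $\tau_v$ begins with $\tau^*$.

When the cluster is infinite, the number of vertices $v$ tends to infinity, so this happens with probability tending to one. By Lévy's zero–one law, $\mathbb P[W=0\mid\mathcal F_t]\to\mathbb 1(W=0)$ almost surely, and the claim follows. ∎

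### C. The leading eigenvalue

Let $N$ be an odd integer with $N\sim A\log n$, where $A$ is so large that $(\theta/\mu)^N\le n^{-14}$. We apply Proposition 4 with $3A$ in place of $A$.

For fixed $t$, the vector $z_t$ is supported on pairs of edges at bounded distance in $U$. Local convergence thus gives $n^{-1}\langle z_t,\mathbb 1_D\rangle\to\lambda s$ and $n^{-1}\|z_t\|^2\to\Theta(t,t)$. Using (10) and letting $t\to\infty$, we obtain, in probability,

$$\frac{\|\mathbb 1_D\|^2}{n},\ \frac{\langle z_N,\mathbb 1_D\rangle}{n},\ \frac{\langle z_{2N},\mathbb 1_D\rangle}{n}\to\lambda s,\qquad \frac{\|z_N\|^2}{n}\to\Theta. \tag{11}$$

In particular $\Theta\ge\lambda s>0$.

Put $P=\mu^{-N}M^N$. By Proposition 4(a), (b) and Markov's inequality, with high probability

$$\sigma_1(P)\le n^2,\qquad \sigma_1(P)\,\sigma_2(P)\le n^3(\theta/\mu)^N. \tag{12}$$

By (11), $\sigma_1(P)\ge1-o(1)$, so $\sigma_2(P)\le n^{-10}$. We can therefore write $P=vy^\top+R$, with $\|v\|=1$, $\frac12\le\|y\|\le n^2$ and $\|R\|\le n^{-10}$. With $\beta=y^\top v$,

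$$\|P^2-\beta P\|=\|vy^\top R+Rvy^\top+R^2-\beta R\|\le4n^{-8}.$$

Taking the quadratic form of $P^2-\beta P$ on $\mathbb 1_D$ and using (11) gives $\beta=1+o(1)$. Every eigenvalue of $P$ is then within $O(n^{-8})$ of $0$ or of $\beta$. The dimension is $O(n^2)$ and $\operatorname{tr}P=\beta+O(n^{-8})$. So exactly one eigenvalue, counted with multiplicity, is close to $\beta$.

Hence $\mu_1$ is simple and is the only eigenvalue of maximal modulus, and so it is real. Since $N$ is odd and $(\mu_1/\mu)^N\to1$, we have $\mu_1\to\mu$.

Weyl's inequality and (12) give $|\mu_1\mu_2|^N\le n^3(\mu\theta)^N$. Thus $|\mu_2|\le e^{3/A}\theta+o(1)$. As $A$ is arbitrarily large, this proves (i).

The identity $Pu=(\mu_1/\mu)^Nu$ shows that $u=\pm v+O(n^{-10})$. Likewise $z_N=P\mathbb 1_D$ is within $o(1)$ of a multiple of $v$. For a suitable sign of $u$, therefore,

$$\big\|u-z_N/\sqrt{n\Theta}\big\|=o(1). \tag{13}$$

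If $g$ is a standard Gaussian vector, then $|y^\top g|\ge1/n$ and $\|Rg\|\le n^{-8}$ with high probability. So $N$ power iterations from $g$ return $\pm u+o(1)$, as announced.

### D. The scores

Let $S^{(t)}$ be the scores (5) computed from $z_t$ in place of $u$. For any two vectors $u$ and $u'$,
$$\sum_x\big||u_xu_{\bar x}|-|u'_xu'_{\bar x}|\big|\le\|u-u'\|\,(\|u\|+\|u'\|).$$
With (10) and (13), this shows that

$$\sum_{i,i'}\Big|S_{i,i'}-\frac{S^{(t)}_{i,i'}}{n\Theta}\Big|\to0 \tag{14}$$

in probability, when $n\to\infty$ and then $t\to\infty$.

Fix $t$ and $x\notin D$. Each term in the expansion of $(z_t)_x(z_t)_{\bar x}$ corresponds to two distinct non-backtracking walks of length $2kt+1$ with the same first edge and the same last edge. Their union is connected and contains a cycle. The expected number of such pairs of walks in $U$ is $O(1)$, so
$$\mathbb E\sum_{x\notin D}|(z_t)_x(z_t)_{\bar x}|=O(1).$$
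Together with (14), this proves (ii).

By local convergence, the empirical law of the $S^{(t)}_{i,i}$ tends to that of $\sum_j|W_t(\tau_j)W_t(\tau\setminus\tau_j)|$. Here $j$ runs over the common children of the root, and $\tau\setminus\tau_j$ is the tree with the branch of $j$ removed. By the Mecke formula this variable converges in $L^1$, as $t\to\infty$, to

$$Y=\sum_j|W(\tau_j)\,W(\tau\setminus\tau_j)|,\qquad \mathbb E[Y]=\lambda s\,(\mathbb E|W|)^2>0 .$$

So (14) gives (iii), with $Z=Y/\Theta$. If $w$ never vanishes, Lemma 5 shows that $Y>0$ exactly when the root has at least two infinite common branches. This event has probability $c_2$, which completes the proof of Theorem 1. ∎

## V. Conclusions

A linear iteration with coefficients of bounded range aligns the two graphs at every point of the easy phase. In this sense the nonlinearity of the likelihood-ratio recursion is needed only at finitely many scales, where it can be absorbed into the entries of a matrix.

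Several questions remain. We have shown that $\mu>\theta$ is sufficient. We have not shown that $|\mu_2|$ tends to $\theta$, or that the eigenvector fails when $\mu<\theta$. Our results give no algorithm outside the easy phase, so the question of [16] on enlarging that phase by spectral means is still open. Finally, the depth in Theorem 2 and the minimal degree in Theorem 3 are not quantified. A numerical comparison of (6) with the algorithms of [16] at moderate degree would be of interest.

## Appendix A: Technical details on the moment estimates

We prove Proposition 4, keeping the conventions of Section IV. Constants may depend on $\lambda,s,r,k,w$ and $A$.

### 1. The enumeration of configurations

A *configuration* $\mathcal C$ is a list of at most four tangle-free double walks of prescribed orders, each at most $A\log n$. Its walks have $N_0=O(\log n)$ positions in total, and they trace a graph $\Gamma=(V,E)$. Let $E_\cap$ be the set of edges used both by a $G$-walk and by an $H$-walk. The *excess* of $\mathcal C$ is $\Delta=|E|-|V|\ge-8$.

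A *shape* is a class of configurations under relabeling of $[n]$. It has $n(n-1)\cdots(n-|V|+1)$ elements.

A vertex of $\Gamma$ is *special* if its degree is not 2, or if it is an endpoint of a walk. The special vertices cut $\Gamma$ into *segments*, which are paths, possibly closed, with non-special interior vertices.

The walks do not backtrack, so every leaf of $\Gamma$ is one of at most 16 endpoints. Hence $\sum_{v:\deg v\ge3}(\deg v-2)\le2\Delta+16$. All degrees are then at most $2\Delta+18$, and there are at most $2\Delta+32$ special vertices and $3\Delta+32$ segments.

**Lemma 6.** *The number of shapes of excess $\Delta$ is at most $N_0^{O(\Delta+9)}(2\Delta+18)^{N_0}$. For bounded $\Delta$ it is $n^{o(1)}$.*

*Proof.* The graph $\Gamma$ is specified by the ends and the lengths of its segments, which leaves $N_0^{O(\Delta+9)}$ choices. The starting vertices of the walks can be chosen in at most $N_0^8$ ways, and each step in at most $2\Delta+18$ ways. This gives the first bound.

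For bounded $\Delta$, cut the walks into windows of at most $\ell$ steps. A non-backtracking walk that spans at most one cycle follows a simple path, then possibly turns around the cycle in a fixed direction, and then follows another simple path. As $\Gamma$ has $O(1)$ segments, it has $O(1)$ cycles, and $O(\ell)$ simple paths of length at most $\ell$ from any vertex. Each window can therefore be chosen in $O(\ell^3)$ ways. There are $O(\log n/\ell)$ windows, which gives $n^{o(1)}$ choices in total. ∎

The edges of a configuration are present in the required graphs with probability $n^{-|E|}\lambda^{|E|}s^{|E_\cap|}$, and $|w|\le1$. In any of our sums, the configurations with $\Delta>K$ thus contribute at most

$$\sum_{K<\Delta\le N_0}n^{-\Delta}\lambda^{N_0}N_0^{O(\Delta+9)}(2\Delta+18)^{N_0}=\sum_{K<\Delta\le N_0}n^{-\Delta+O(\log\Delta)+o(\Delta)}.$$

We fix a constant $K$ for which this is $O(1/n)$, and consider only $\Delta\le K$ from now on.

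### 2. The neighborhood of a configuration

The side trees are nearly independent. An error of order $1/n$ would not be affordable, however, because a sum of absolute values can exceed the signed sum by a large power of $n$. We need an expansion to arbitrary order.

For $V\subset[n]$, call a vertex *interior* if its distance to $V$ in $U$ is less than $r$. Let $\mathcal N$ be the colored graph made of $V$ and of all the edges with an interior endpoint, taken up to isomorphisms that fix $V$ pointwise. Let $\nu_V$ be its law, and let $\mathbb Q$ be the law of the first $r$ generations of $\tau$. Norms of measures are total variation norms.

**Lemma 7.** *For every integer $K'\geq1$ there is $K''$ such that, uniformly over sets $V$ of size $O(\log n)$,*

$$\nu_V=\sum_{I\subset V,\ |I|\le K''}\eta_I\otimes\mathbb Q^{V\setminus I}+\rho,\qquad \|\rho\|=O(n^{-K'}). \tag{A1}$$

*Here $\eta_I$ is a signed measure, depending only on $V$ and $I$, on colored graphs $Q$ with $Q\cap V=I$. The vertices $v\in V\setminus I$ carry independent trees $\tau_v$ of law $\mathbb Q$, disjoint from each other and from $Q$. Moreover*

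$$|\eta_\emptyset-1|+\sum_{I\ne\emptyset}\|\eta_I\|\le n^{-1+o(1)}. \tag{A2}$$

*Proof.* Suppose that $\mathcal N$ has $n_1$ vertices outside $V$, $n_2$ interior vertices and $n_3$ edges, and put $\Delta'=n_3-n_1\ge0$. Let $\lambda_e$ be $\lambda s$ for a common edge and $\lambda(1-s)$ otherwise. Counting the labelings of $\mathcal N$ gives exactly

$$\nu_V(\mathcal N)=n^{-\Delta'}\kappa(\mathcal N)\,\Phi,\qquad \kappa(\mathcal N)=\frac{e^{-\Lambda n_2}\prod_e\lambda_e}{|\mathrm{Aut}(\mathcal N)|},$$

$$\Phi=e^{\Lambda n_2}\Big(1-\frac\Lambda n\Big)^{n_2n-n_2(n_2+1)/2-n_3}\ \prod_{j=0}^{n_1-1}\Big(1-\frac{|V|+j}{n}\Big).$$

The function $\kappa$ is multiplicative over components. On a tree component with a single vertex in $V$, it equals the probability of that tree under $\mathbb Q$.

Let $Q_0$ be the union of the other components, and let $I_0=Q_0\cap V$. Such a component with $j$ vertices in $V$ contributes at least $\max(1,j-1)$ to $\Delta'$. Hence $|I_0|\le2\Delta'$.

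Both in $U$ and in the trees $\tau_v$, a degree above $\log^2n$ occurs with probability $n^{-\omega(1)}$. If there is no such degree, $\mathcal N$ has at most $n_*=n^{o(1)}$ vertices. In a breadth-first exploration from $V$, $\Delta'$ counts the edges found between vertices already discovered, and at most $n_*^2$ such pairs are examined. So for fixed $j$,

$$\nu_V[\Delta'\ge j,\ \text{all degrees}\le\log^2n]\le(n_*^2\Lambda/n)^j=n^{-j+o(1)}. \tag{A3}$$

We may therefore restrict to graphs with $\Delta'\le K'$ and degrees at most $\log^2n$. On these, Taylor's formula gives

$$\Phi=1+\sum_{j=1}^{K'}n^{-j}q_j(n_1,n_2,n_3,|V|)+O(n^{-K'-1+o(1)}),$$

where the $q_j$ are fixed polynomials. Since $\Phi=1+o(1)$, dropping the remainder changes $\nu_V$ by $O(n^{-K'})$.

Fix $I_0$. Each of $n_1,n_2,n_3$ is a sum of contributions from $Q_0$ and from the trees $\tau_v$, $v\notin I_0$. Expanding the $q_j$ gives $n^{o(1)}$ monomials of size $n^{o(1)}$. Each monomial involves $Q_0$ and a bounded number of the trees.

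For each monomial, let $I$ be the union of $I_0$ and of the roots of these trees. The other trees have law $\mathbb Q$ restricted to small degrees, and lifting this restriction costs $n^{-\omega(1)}$. Grouping the terms according to $I$ gives (A1).

The term with $I_0=\emptyset$ and no power of $1/n$ contributes $1$ to $\eta_\emptyset$. The other terms with $I_0=\emptyset$ have total norm at most $n^{-1+o(1)}$. So do those with $I_0\ne\emptyset$, because $\Phi=1+o(1)$ and (A3) holds with $j=1$. This proves (A2). ∎

Now condition on the edges of $\mathcal C$ being present. The conditioned graph is obtained from an unconditioned copy of $U$ by overwriting the pairs in $E$ with independent colors. An edge of $E_\cap$ is common, and any other edge of $E$ is common with probability $s$. All side trees are determined by these colors and by $\mathcal N$.

Let $F_{\mathcal C}(\mathcal N)$ be the product of all the weights of $\mathcal C$, averaged over the colors. Define

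$$J(\mathcal C,Q)=\lambda^{|E|}s^{|E_\cap|}\int F_{\mathcal C}\big(Q,(\tau_v)_{v\in V\setminus I}\big)\,d\mathbb Q^{V\setminus I}.$$

We choose $K'$ so large that $n^{9}\lambda^{N_0}n^{-K'}\le1/n$. By Lemmas 6 and 7, any sum over configurations with bounded coefficients $b_{\mathcal C}$ then satisfies

$$\sum_{\mathcal C}b_{\mathcal C}\,\mathbb E\prod_{\omega\in\mathcal C}X(\omega)=\sum_{\mathcal C:\,\Delta\le K}b_{\mathcal C}\,n^{-|E|}\sum_{|I|\le K''}\int J(\mathcal C,Q)\,\eta_I(dQ)+O(1/n). \tag{A4}$$

### 3. The contribution of one configuration

Fix $\mathcal C$ and $I$, and declare the vertices of $I$ special as well. There are still $O(1)$ segments. A vertex is *frozen* if it is within distance $r$ of a special vertex in $\Gamma$.

Each walk is a succession of *passages* through entire segments. If the two walks of a double walk pass through the same segment, at the same times and in the same direction, we count this as one *joint* passage. The *multiplicity* of a segment, and of its interior vertices, is its number of passages. A segment is *free* if it has a single passage and this passage is joint.

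The product defining $F_{\mathcal C}$ has one factor for each double walk $(\gamma,\gamma')$ and each weighted time $t$. This factor is located at $(\gamma_t,\gamma'_t)$. It is *free* if $\gamma_t=\gamma'_t$ is an unfrozen vertex of a free segment.

**Lemma 8.** *If $\mathcal C$ has $q$ factors, of which $f$ are free, then $|J(\mathcal C,Q)|\le C\mu^f\theta^{q-f}$. The constant $C$ does not depend on $n$, $\mathcal C$, $I$ or $Q$.*

*Proof.* **Dependence on the trees.** A side tree at a non-special vertex $v$ avoids both edges of $\Gamma$ at $v$, so it equals $T(\tau_v)$ or $T'(\tau_v)$.

A non-backtracking walk that enters some $\tau_v$ cannot leave it. Hence a side tree at a special vertex depends only on $Q$, on the colors of $E$, and on the $\tau_v$ with $v$ frozen. We condition on these data. Each argument of each factor is now either a constant, or a function of the tree $\tau_v$ of the unfrozen vertex where it is located. These remaining trees are independent.

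**Sharing the prefactor.** Call a factor a *crossing* if $\gamma_t=\gamma'_t$ is unfrozen and the two walks move in opposite directions. All passages through a segment have the same duration. So a passage overlaps in time with at most two passages of the partner walk through that segment, and it contains at most two crossings.

Consider a segment with $l$ edges and multiplicity $m$. Put $\lambda_*=\lambda s$ if its edges are in $E_\cap$, and $\lambda_*=\lambda$ otherwise. In both cases $\lambda_*\geq1$. Each passage has at least $l/k-(2r+4)$ weighted times at unfrozen vertices that are not crossings. At each of them, give a credit $\lambda_*^{k/m}$ to the corresponding factor.

The credits from this segment multiply to at least $\lambda_*^{\,l-k(2r+4)}$. As there are $O(1)$ segments, $\lambda^{|E|}s^{|E_\cap|}$ is at most a constant times the product of all credits. We now integrate the factors together with their credits.

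**Multiplicity one.** The tree of a free factor appears in no other factor. Its integral times its credit is $(\lambda s)^k\mathbb E_1[w]=\mu$.

Suppose that an unfrozen vertex of multiplicity one appears in a factor that is not free. Its tree then appears in only one argument of one factor, and the whole integral vanishes by (3).

We may thus assume that every remaining tree $\tau_v$ has multiplicity $m_v\ge2$. It appears in at most $m_v$ factors, at most one for each passage.

**Higher multiplicities.** Take absolute values. Crossings and constant factors have no credit, and are at most $\|w\|_\infty\le\theta$. For the other factors, integrate the trees one at a time, in order of non-decreasing multiplicity. At $\tau_v$, apply Hölder's inequality with exponent $m_v$ to the factors that contain it. This bounds the integral by a product of norms, one for each factor.

A factor on a joint passage of multiplicity $m\geq2$ contributes, with its credit,

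$$(\lambda s)^{k/m}\,\mathbb E_1[|w|^m]^{1/m}\le\big((\lambda s)^{k/2}\,\mathbb E_1[w^2]^{1/2}\big)^{2/m}\,\|w\|_\infty^{1-2/m}\le\theta .$$

Any other factor is located at two distinct vertices, of multiplicities $2\le a\le b\le\infty$, where we set $b=\infty$ for a frozen vertex. It contributes at most $\lambda^{k/a+k/b}\|w\|_{a,b}$. Interpolating first in the inner norm and then in the outer one gives

$$\|w\|_{a,b}\le\|w\|_{2,2}^{2/b}\ \|w\|_{2,\infty}^{2/a-2/b}\ \|w\|_\infty^{1-2/a}\le\theta\,\lambda^{-k/a-k/b}.$$

So every factor that is not free contributes at most $\theta$. ∎

**Proof of Proposition 4(a).** The squared Frobenius norm is a sum over pairs of double walks with the same first and last pairs of edges. The graph $\Gamma$ has at most two components, so $\Delta\ge-2$. By (A2) and Lemma 8, each shape contributes at most $Cn^{-\Delta}\mu^{2a}$ to (A4). By Lemma 6 there are $n^{o(1)}$ shapes. ∎

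### 4. The exchange of paths

**Proof of Proposition 4(b).** The quantity to be averaged equals

$$\frac14\sum_{x_1,x_2,y_1,y_2}\Big(M^{(a)}_{x_1y_1}M^{(a)}_{x_2y_2}-M^{(a)}_{x_1y_2}M^{(a)}_{x_2y_1}\Big)^2 .$$

Expand the first copy of the minor over double walks $(\omega_1,\omega_2)$ starting at $(x_1,x_2)$. They carry the sign $+$ in the term where they end at $(y_1,y_2)$, and the sign $-$ in the term where they end at $(y_2,y_1)$. Expand the second copy in the same way over $(\omega_3,\omega_4)$. The graph $\Gamma$ has at most four components, so $\Delta\ge-4$.

Apply (A4), and fix $V$, $I$ and $Q$. Call a time $t$ *private* for $\omega_i$ if its two walks are then at the same vertex, and this vertex is outside $I$ and occupies no other position in the configuration. Call $t$ an *exchange time* for $(\omega_1,\omega_2)$ if every time in $[t-\ell,t+\ell]$ is private for both.

At an exchange time $t$, swap the parts of $\omega_1$ and $\omega_2$ that come strictly after $t$. This operation has the following properties.

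- It interchanges the two final pairs of edges, and so reverses the sign.
- It replaces two edges of $E_\cap$ by two new edges of $E_\cap$. Thus $V$, $|E|$, $|E_\cap|$ and $\Delta$ are unchanged.
- The new walks are non-backtracking and tangle-free, since a window that contains a new edge visits distinct vertices.
- The factors are located at the same pairs of vertices and keep their values. Inside the two private stretches, the side trees are given by the $\tau_v$. A side tree rooted elsewhere cannot reach the modified edges, because it would have to follow a private stretch for at least $\ell-1>r$ steps. Hence $J(\mathcal C,Q)$ is unchanged.
- It preserves the set of exchange times of $(\omega_1,\omega_2)$, and that of $(\omega_3,\omega_4)$.

Perform the swap at the first exchange time of $(\omega_1,\omega_2)$ if there is one, and otherwise at the first exchange time of $(\omega_3,\omega_4)$. This is a sign-reversing involution, and $\eta_I$ depends only on $V$ and $I$. So all terms with an exchange time cancel exactly.

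Consider a remaining term. A double walk is at a private time whenever it is in the interior of a free segment. The times at which both $\omega_1$ and $\omega_2$ are in such interiors form $O(1)$ intervals. Each of these has at most $2\ell$ elements, since there is no exchange time.

So at all but $O(\ell)$ of the $a$ weighted times, at most one of $\omega_1,\omega_2$ has a free factor. The same holds for $\omega_3,\omega_4$. Therefore $f\le2a+O(\ell)$, while $q=4a$. Lemma 8 gives $|J|\le n^{o(1)}(\mu\theta)^{2a}$. Summing over the $n^{o(1)}$ shapes, each with a prefactor $n^{-\Delta}\le n^4$, proves the claim. ∎

### 5. The contribution of trees

**Proof of Proposition 4(c).** The quantity $\mu^{a+b}\langle z_a,z_b\rangle$ is a sum over double walks $\omega_1,\omega_2$ of orders $a,b$. They start at the same pair of edges, and each ends at a pair of the form $(e,e)$. The graph $\Gamma$ is therefore connected, and $\Delta\ge-1$.

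By Lemma 8, $|J|\le C\mu^{a+b}$. By Lemma 6 and (A2), the terms of (A4) with $\Delta\ge0$ or $I\ne\emptyset$ contribute $O(n^{o(1)}\mu^{a+b})$ in total.

In the remaining terms $\Gamma$ is a tree and $I=\emptyset$. Each such shape has the prefactor
$$\eta_\emptyset\,n^{-|E|}\,n(n-1)\cdots(n-|V|+1)=n+O(n^{o(1)}).$$
This gives the stated expansion, with

$$\Theta(a,b)=\mu^{-a-b}\sum_{\text{tree shapes}}J(\mathcal C,\emptyset).$$

Walks in a tree are geodesics, and are always tangle-free, so $\Theta(a,b)$ does not depend on $n$.

The two walks of $\omega_1$ have the same length and the same last edge. They merge at some time $p\ge0$, at the midpoint between their starting vertices, and coincide from then on. The same is true of $\omega_2$, with the same time and the same midpoint. The two double walks thus agree up to a last time $p'\ge p$, after which they are disjoint. The pair $(p,p')$ determines the shape.

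After time $p'$, both double walks run along free segments, so $q-f\le2p'/k+O(1)$. By Lemma 8, the term $(p,p')$ of $\Theta(a,b)$ is at most $C(\theta/\mu)^{2p'/k}$ in absolute value. This bound is uniform in $a$ and $b$, and summable over $p\le p'$.

Finally, fix $(p,p')$ and take $a$ and $b$ large. Increasing either order by one appends $k$ edges of $E_\cap$ and one factor, whose tree appears nowhere else. This multiplies $J$ by $(\lambda s)^k\mathbb E_1[w]=\mu$. Each term of $\Theta(a,b)$ is therefore eventually constant, and $\Theta(a,b)$ converges by dominated convergence. ∎
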